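\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of uniform boundedness for SGD\\ under $R$-dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wang and Johansson (2022) bounds the second moments of stochastic gradient descent, uniformly in time, for smooth losses that are dissipative outside a ball of radius $R$. This note proves it by expanding a single square, using the distance to the ball in place of the distance to the minimizer. The hypotheses, the step-sizes and the form of the bound are unchanged, but one numerical constant differs: $R^2$ becomes $8R^2$. Some correction is unavoidable, since we show by a one-dimensional example that the bound as printed is false. We also obtain their three momentum theorems for such losses from one inequality, valid for every step-size schedule below an explicit threshold.
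\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be a smooth, possibly non-convex, function with a global minimizer $x^*$. Stochastic gradient descent (SGD, \citealp{RM}) generates the points
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta_k g_k,\qquad k\ge1,
\end{equation}
from step-sizes $\eta_k$ and unbiased estimates $g_k$ of $\nabla f(x_k)$. We want to bound $\E\|x_k-x^*\|^2$ independently of $k$, knowing that $-\nabla f$ pulls towards $x^*$ only outside a ball of radius $R$.

\medskip\noindent{\bf Motivation.}
\citet[Theorem~3.1]{WJ} state such a bound, reproduced as \eqref{eq:printed} below. It asks nothing of the step-sizes except an upper limit, and $R^2$ enters it with no condition-number factor. Their argument separates cases by the starting point, estimates the overshoot at an exit from a ball of some radius $r\ge R$, and claims descent after the exit. The last step has a gap. Descent is established conditionally on the event $\|x_k-x^*\|>r$, but it is applied whenever $\E\|x_k-x^*\|^2>r^2$, when part of the distribution may still lie inside the ball and move outwards. Our aim is a complete proof that needs none of these steps.

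\medskip\noindent{\bf Related work.}
For $R=0$, a linear recursion for $\E\|x_k-x^*\|^2$ settles the question. This technique is standard; see \citet{RRT}, \citet{Yu} and \citet[Appendix~E]{WJ}. For $R>0$, the shortest argument we know enlarges the dissipativity constant until the condition holds everywhere. It multiplies $R^2$ by the condition number, so it does not give the theorem even up to an absolute factor (Remark~\ref{rem:naive}).

Our ingredients have precedents. \citet{Bottou} used a Lyapunov function vanishing on a ball to confine SGD almost surely, with square-summable step-sizes and fourth moments of the noise. Comparing the next iterate with the projection of the current one is a classical device for subgradient methods \citep{Polyak}. For momentum, we take the averaged step-sizes and the associated auxiliary sequence from \citet{WMWLL}, who use them for weak approximation. Building a Lyapunov function from the loss at an auxiliary point is also known \citep{LGY}.

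\medskip\noindent{\bf Contributions.}
\begin{itemize}
\item We prove the theorem of \citet{WJ}, with $8R^2$ in place of $R^2$, from one linear recursion and the triangle inequality (Theorem~\ref{thm:sgd}). The whole proof is Appendix~\ref{app:sgd}.
\item We show that the printed constant cannot be proved, because it is false (Proposition~\ref{prop:counter}).
\item We replace their separate analyses of momentum with constant, decaying and bandwidth step-sizes by one argument for arbitrary schedules (Theorem~\ref{thm:mom}).
\end{itemize}
The three proofs are independent of each other.

\section{Preliminaries}

The starting point $x_1$ and the step-sizes are deterministic. The noise model is that of \citet{WJ}.

\begin{assumption}\label{as:oracle}
Let $\E_k$ denote expectation conditional on $g_1,\dots,g_{k-1}$. There are $\rho,\sigma\ge0$ such that
\[
\E_k g_k=\nabla f(x_k),\qquad
\E_k\|g_k-\nabla f(x_k)\|^2\le\rho\|\nabla f(x_k)\|^2+\sigma^2 .
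\]
\end{assumption}

\begin{definition}[$L$-smoothness]
We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz on $\R^d$. In that case
$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
\end{definition}

Since $\nabla f(x^*)=0$, the two conditions together give
\begin{equation}\label{eq:moment}
\E_k\|g_k\|^2\le(1+\rho)\|\nabla f(x_k)\|^2+\sigma^2\le(1+\rho)L^2\|x_k-x^*\|^2+\sigma^2 .
\end{equation}

\noindent{\bf Notations.} Norms are Euclidean, $f^*=f(x^*)$, and $t_+=\max\{t,0\}$.

\section{Non-convex Functions that are Dissipative Outside a Ball}

\begin{definition}[$R$-dissipativity]
We call $f$ $R$-dissipative, with constants $\theta_1>0$ and $\theta_2,R\ge0$, if
\begin{equation}\label{eq:diss}
\langle x-x^*,\nabla f(x)\rangle\ge\theta_1\|x-x^*\|^2-\theta_2
\qquad\text{whenever }\|x-x^*\|\ge R .
\end{equation}
\end{definition}

If $f$ is also $L$-smooth, the left side is at most $L\|x-x^*\|^2$, and letting $\|x\|\to\infty$ shows that $\theta_1\le L$. Put
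\[
b=\frac{2\theta_2}{\theta_1}+\frac{\sigma^2}{(1+\rho)L^2}.
\]

\subsection{Uniform Boundedness of SGD}

Under the hypotheses of the next theorem, \citet[Theorem~3.1]{WJ} assert that
\begin{equation}\label{eq:printed}
\E\|x_k-x^*\|^2\le\max\left\{\|x_1-x^*\|^2,\ \frac{2(\sigma^2+L^2r^2)\theta_1^2}{(1+\rho)^2L^4}+2r^2\right\}
\end{equation}
with $r^2=\max\{R^2,b\}$. The corrected statement, proved in Appendix~\ref{app:sgd}, is as follows.

\begin{theorem}\label{thm:sgd}
Suppose that $f$ is $L$-smooth and $R$-dissipative, that Assumption~\ref{as:oracle} holds, and that $0\le\eta_k\le\theta_1/((1+\rho)L^2)$ for all $k$. Then the iterates \eqref{eq:sgd} satisfy, for all $k\ge1$,
\begin{equation}\label{eq:main}
\E\|x_k-x^*\|^2\le\max\left\{\|x_1-x^*\|^2,\ \Bigl(R+\sqrt{R^2+b}\Bigr)^2\right\}.
\end{equation}
In particular, \eqref{eq:printed} holds with $r^2=\max\{8R^2,b\}$, even with the fraction deleted.
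\end{theorem}

The function values are then bounded too, since $f(x)-f^*\le\frac L2\|x-x^*\|^2$. The idea of the proof is that the squared distance to the ball has zero gradient on the ball. The unknown direction of $\nabla f$ there never enters the computation.

With the original choice $r^2=\max\{R^2,b\}$, inequality \eqref{eq:main} implies \eqref{eq:printed} whenever $8R^2\le b$ or $\|x_1-x^*\|\ge(1+\sqrt2)r$. In every case its right side is within a factor $(1+\sqrt2)^2/2<3$ of the printed one. The next result, proved in Appendix~\ref{app:counter}, shows that this factor cannot be reduced to $1$.

\begin{proposition}[The printed constant fails]\label{prop:counter}
There are a function $f:\R\to\R$, an oracle whose law depends only on the query point, a starting point and a constant step-size that meet all hypotheses of Theorem~\ref{thm:sgd}, and for which \eqref{eq:printed} with $r^2=\max\{R^2,b\}$ fails at some $k$.
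\end{proposition}

\begin{remark}[Reduction to $R=0$]\label{rem:naive}
By smoothness, \eqref{eq:diss} holds on all of $\R^d$ once $(L+\theta_1)R^2$ is added to $\theta_2$. The usual recursion then gives \eqref{eq:main} with $b+2(1+L/\theta_1)R^2$ as the second entry of the maximum. Its ratio to $r^2$ is unbounded as $\theta_1/L\to0$. Theorem~\ref{thm:sgd} avoids this loss.
\end{remark}

\begin{remark}[Non-smooth losses]
The proof uses smoothness only through \eqref{eq:moment} and $\theta_1\le L$. Hence $\nabla f$ may be replaced by any measurable field $F$, such as a choice of subgradients, that satisfies \eqref{eq:diss} and $\|F(x)\|^2\le L^2\|x-x^*\|^2+c$. One only has to add $(1+\rho)c$ to $\sigma^2$.
\end{remark}

\subsection{Uniform Boundedness with Momentum and Arbitrary Schedules}

For $\beta\in[0,1)$, the momentum method is
\begin{equation}\label{eq:mom}
v_{k+1}=\beta v_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta_kv_{k+1},\qquad v_1=0 .
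\end{equation}

\begin{theorem}\label{thm:mom}
Suppose that $f$ is $L$-smooth and $R$-dissipative and that Assumption~\ref{as:oracle} holds. Let $\bar\eta>0$ satisfy
\begin{equation}\label{eq:kappa}
\kappa:=\frac{(1+\beta)L\bar\eta}{2}\left(\frac1{1-\beta}+\rho\right)<1 .
\end{equation}
Then there is a finite $M$, depending only on $\|x_1-x^*\|$, $L$, $\theta_1$, $\theta_2$, $R$, $\rho$, $\sigma$, $\beta$ and $\bar\eta$, such that the iterates \eqref{eq:mom} satisfy $\E\|x_k-x^*\|^2\le M$ and $\E[f(x_k)-f^*]\le LM/2$ for all $k$ and all schedules with $0\le\eta_k\le\bar\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:mom}. The result contains Theorems~3.2--3.4 of \citet{WJ}, all of which assume that the step-sizes are at most
\[
\bar\eta=\min\left\{\frac{1-\beta^2}{\beta L\,(1-\beta+(1-\beta)^{-1})},\ \frac{\theta_1}{2(1+(1-\beta)^2)(1+\rho)L^2}\right\}.
\]
Indeed, for this value $\beta L\bar\eta/(1-\beta)\le1-\beta^2$ and $(1+\rho)L\bar\eta\le\frac12$. Adding the two inequalities gives
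\[
\kappa\le\frac{(1+\beta)(3-2\beta^2)}4=1-\frac{(\beta+2)(2\beta-1)^2+\beta}8<1 .
\]

\begin{remark}[Slower tails]
We do not treat the extension to sub-quadratic tails in \citet[Theorem~4.1]{WJ}, because it fails under Assumption~\ref{as:oracle} alone. Take $f'(x)=\max\{-1,\min\{x,1\}\}$ and run \eqref{eq:sgd} with $\eta_k=1$ and $g_k=f'(x_k)+\xi_k$. Let the $\xi_k$ be i.i.d.\ and symmetric, with finite variance and $\E|\xi_1|^3=\infty$. If $s_k\in\{\pm1\}$ is the sign of $x_k$, then $X_k=-s_k\xi_k-1$ are i.i.d., and $Y_k=(|x_k|-1)_+$ satisfies $Y_{k+1}\ge(Y_k+X_k)_+$. So $Y_{k+1}$ dominates $\max_{0\le j\le k}(X_1+\dots+X_j)$ in distribution. For i.i.d.\ increments with finite negative mean, the supremum of the partial sums is square-integrable if and only if $\E(X_1)_+^3<\infty$ \citep{KW}. Hence $\E x_k^2\to\infty$.
\end{remark}

\section{Conclusion}

For an $R$-dissipative loss, the squared distance from the SGD iterate to the ball obeys the same kind of linear recursion as the squared distance to the minimizer in the strongly convex case. This gives the bound of \citet{WJ} for their full range of step-sizes, with a corrected numerical constant. We have shown that a correction is necessary, but we do not claim that ours is the smallest possible.

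\appendix

\section{Proof for SGD}\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Translate so that $x^*=0$. Let $\pi_k$ be the projection of $x_k$ onto the ball $\{\|x\|\le R\}$, and let $D_k=\|x_k-\pi_k\|=(\|x_k\|-R)_+$. We have $x_k-\pi_k=\lambda x_k$, where $\lambda\in[0,1]$ vanishes if $x_k$ is in the ball. Multiplying \eqref{eq:diss} by $\lambda$ shows that, wherever $x_k$ lies,
\[
\langle x_k-\pi_k,\nabla f(x_k)\rangle\ge\theta_1D_k\|x_k\|-\theta_2 .
\]
Since $\pi_k$ is in the ball, $D_{k+1}\le\|x_k-\pi_k-\eta_kg_k\|$. Expand the square, and use \eqref{eq:moment} and the bound on $\eta_k$:
\begin{align*}
\E_kD_{k+1}^2
&\le D_k^2-2\eta_k\bigl(\theta_1D_k\|x_k\|-\theta_2\bigr)+\eta_k\theta_1\Bigl(\|x_k\|^2+\frac{\sigma^2}{(1+\rho)L^2}\Bigr)\\
&=(1-\eta_k\theta_1)D_k^2+\eta_k\theta_1\bigl((\|x_k\|-D_k)^2+b\bigr)\\
&\le(1-\eta_k\theta_1)D_k^2+\eta_k\theta_1(R^2+b).
\end{align*}
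As $\eta_k\theta_1\le\theta_1^2/L^2\le1$, induction gives $\E D_k^2\le\max\{D_1^2,R^2+b\}$. By $\|x_k\|\le R+D_k$ and the triangle inequality in mean square,
\[
\bigl(\E\|x_k\|^2\bigr)^{1/2}\le R+\max\bigl\{D_1,\sqrt{R^2+b}\bigr\}=\max\bigl\{\|x_1\|,\ R+\sqrt{R^2+b}\bigr\}.
\]
This is \eqref{eq:main}. Finally, if $r^2=\max\{8R^2,b\}$, then $R+\sqrt{R^2+b}\le(r+3r)/\sqrt8=\sqrt2\,r$.
\end{proof}

\section{Counterexample to the Printed Constant}\label{app:counter}

The loss will be a shallow parabola with a narrow region of outward drift just inside the ball. Skewed noise holds the iterate in that region until a rare long jump throws it out.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
We take $x^*=0$, $L=R=\sigma=1$, $\rho=\theta_2=0$, $\eta_k=\theta_1=\varepsilon$ and $|x_1|\le1$. The step-size is admissible, $r=1$, and the right side of \eqref{eq:printed} is $2+4\varepsilon^2$.

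\medskip\noindent{\bf An integral.}
For $t<0$ put
\[
p(t)=\sqrt{1-e^{8t}},\qquad u(t)=\frac{2e^{4t}}{p(t)},\qquad H(t)=1+2p(t)\bigl(1+u(t)\bigr).
\]
The function $u$ is smooth, positive and strictly increasing, and $u^2=-p'/p$. Since $\sqrt{1-z}\ge(1-z)(1+z/2)$ on $[0,1]$,
\[
\int_{-\infty}^0e^{2t}H(t)\,dt\ge\int_{-\infty}^0e^{2t}\bigl(3+4e^{4t}-e^{8t}-e^{16t}\bigr)dt
=\frac32+\frac23-\frac1{10}-\frac1{18}=\frac{181}{90}.
\]
So we can fix $a<c<0$ with $I:=\int_a^ce^{2t}H(t)\,dt>2$. For a large integer $n$ let $\varepsilon=\sqrt{(c-a)/n}$, and for $1\le k\le n+1$ let $t_k=a+(k-1)\varepsilon^2$ and $u_k=u(t_k)$. The constants in $O(\cdot)$ below depend only on $a$ and $c$.

\medskip\noindent{\bf The loss.}
Let $\delta=2\varepsilon(1+u(c))$, and define
\[
\phi(x)=\tfrac12\bigl(\delta-|x-1+\delta|\bigr)_+,\qquad f(x)=\frac{\varepsilon x^2}2-\int_{-\infty}^x\phi(s)\,ds .
\]
The tent $\phi$ is $\frac12$-Lipschitz, has integral $\delta^2/2$, and is supported on $[1-2\delta,1]$, which lies in $(0,1]$ for large $n$. Thus $f$ is $1$-smooth, and $xf'(x)=\varepsilon x^2$ for $|x|\ge1$. For $x\le1-2\delta$ we have $f(x)=\varepsilon x^2/2$. For larger $x$ we have $2f(x)\ge\varepsilon(1-2\delta)^2-\delta^2$, which is positive for large $n$ because $\delta=O(\varepsilon)$. So $0$ is the unique global minimizer, and \eqref{eq:diss} holds.

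\medskip\noindent{\bf The oracle.}
The points $y_k=1-2\varepsilon(1+u_k)$ are distinct and lie in $[1-\delta,1]$, so $\phi(y_k)=\varepsilon(1+u_k)$. For $k\le n$, the value of the noise that carries $y_k$ to $y_{k+1}$ is
\[
w_k=\frac{y_k-y_{k+1}}\varepsilon-f'(y_k)=\varepsilon u_k+2(u_{k+1}-u_k)+2\varepsilon^2(1+u_k).
\]
It is positive and equals $\varepsilon u_k+O(\varepsilon^2)$. Queried at $x$, the oracle returns $f'(x)+\xi$ with fresh noise $\xi$. If $x=y_k$ for some $k\le n$, then
\[
\xi=w_k\ \text{ with probability }\frac1{1+w_k^2},\qquad
\xi=-\frac1{w_k}\ \text{ with probability }\frac{w_k^2}{1+w_k^2}.
\]
At all other points $\xi$ is a fair sign. The noise always has mean $0$ and variance exactly $1$, so Assumption~\ref{as:oracle} holds. Starting from $x_1=y_1$, we get for $k\le n$
\[
\mathbb P(x_k=y_k)\ge\prod_{j<k}\frac1{1+w_j^2}\ge\exp\Bigl(-\sum_{j<k}w_j^2\Bigr)
=\exp\Bigl(-\int_a^{t_k}u(t)^2dt+O(\varepsilon)\Bigr)\ge p(t_k)-O(\varepsilon),
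\]
where the last step uses $\exp(-\int_a^{t_k}u^2)=p(t_k)/p(a)$ and $p(a)\le1$.

\medskip\noindent{\bf The second moment.}
The iteration reads $x_{k+1}=(1-\varepsilon^2)x_k+\varepsilon\phi(x_k)-\varepsilon\xi_k$. Since $x\phi(x)\ge0$ for all $x$, the numbers $m_k=\E x_k^2$ satisfy, for $k\le n$,
\begin{align*}
m_{k+1}&\ge(1-\varepsilon^2)^2m_k+\varepsilon^2+2\varepsilon(1-\varepsilon^2)\,y_k\phi(y_k)\,\mathbb P(x_k=y_k)\\
&\ge(1-\varepsilon^2)^2m_k+\varepsilon^2H(t_k)-O(\varepsilon^3).
\end{align*}
Unrolling the recursion and using $n\varepsilon^2=c-a$ gives a Riemann sum:
\[
m_{n+1}\ge\sum_{k=1}^n\varepsilon^2(1-\varepsilon^2)^{2(n-k)}H(t_k)-O(\varepsilon)
\ \xrightarrow[n\to\infty]{}\ \int_a^ce^{2(t-c)}H(t)\,dt\ge I>2 .
\]
Hence $m_{n+1}>2+4\varepsilon^2$ for all large $n$.
\end{proof}

\section{Proof for SGD with Momentum}\label{app:mom}

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
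Take $x^*=0$ and write $\gamma=1-\beta$. All second moments below are finite, by \eqref{eq:moment} and induction. Combining \eqref{eq:diss} with $\langle x,\nabla f(x)\rangle\le\frac{\theta_1}2\|x\|^2+\frac1{2\theta_1}\|\nabla f(x)\|^2$ gives the standard estimate
\begin{equation}\label{eq:errorbound}
\|x\|^2\le R^2+\frac{2\theta_2}{\theta_1}+\frac{\|\nabla f(x)\|^2}{\theta_1^2}\qquad\text{for all }x .
\end{equation}

\noindent{\bf The Lyapunov function.}
Extend the schedule by zeros if it is finite, and set
\[
h_k=\gamma\sum_{j\ge k}\beta^{j-k}\eta_j\in[0,\bar\eta],\qquad z_k=x_k-\frac{\beta h_k}\gamma v_k .
\]
Since $h_k=\gamma\eta_k+\beta h_{k+1}$, we have $z_{k+1}=x_k-h_kv_{k+1}/\gamma=z_k-h_kg_k$. Define
\[
K=\frac{(1+\beta)L\bar\eta}{2\gamma^2},\qquad
\psi(t)=Kt-\frac{Lt^2}{2\gamma^2},\qquad
W_k=f(z_k)-f^*+\psi(\beta h_k)\|v_k\|^2 .
\]
The weight $\psi$ has two properties:
\begin{equation}\label{eq:psi}
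\psi(\beta h_k)\ge\frac{L\beta^2h_k^2}{2\gamma^2},\qquad
\psi(h_k)-\psi(\beta h_{k+1})=\frac{L\eta_k}{2\gamma}\bigl((1+\beta)\bar\eta-h_k-\beta h_{k+1}\bigr)\ge0 .
\end{equation}
The first holds because $2\beta h_k\le(1+\beta)\bar\eta$. Together with the smoothness bound $\|\nabla f(z)\|^2\le2L(f(z)-f^*)$, it yields
\[
\|\nabla f(x_k)\|^2\le2\|\nabla f(z_k)\|^2+2L^2\|x_k-z_k\|^2\le4LW_k .
\]
In view of \eqref{eq:errorbound}, it is enough to bound $\E W_k$.

\medskip\noindent{\bf One step.}
Write $h=h_k$, $G=\|\nabla f(x_k)\|$ and $V=\|v_k\|$. By \eqref{eq:moment},
\[
\E_k\|v_{k+1}\|^2\le Q:=\beta^2V^2+2\beta\gamma VG+\gamma^2\bigl((1+\rho)G^2+\sigma^2\bigr).
\]
By smoothness and $\|\nabla f(z_k)-\nabla f(x_k)\|\le L\beta hV/\gamma$,
\[
\E_kf(z_{k+1})-f(z_k)\le-hG^2+\frac{L\beta h^2}\gamma VG+\frac{Lh^2}2\E_k\|g_k\|^2
\le-hG^2+\frac{Lh^2}{2\gamma^2}\bigl(Q-\beta^2V^2\bigr).
\]
By \eqref{eq:psi}, the last term of $W_k$ increases in conditional mean by at most $\psi(h)Q-\psi(\beta h)V^2$. When we add the two estimates, the terms in $h^2$ cancel:
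\[
\E_kW_{k+1}-W_k\le-hG^2+Kh\,(Q-\beta V^2)=-h\Delta+hK\gamma^2\sigma^2,
\]
where $\Delta=(1-\kappa)G^2+K\beta\gamma(V-G)^2$ and we used $K\gamma(1+\gamma\rho)=\kappa$.

\medskip\noindent{\bf Closing the recursion.}
As $\kappa<1$, both $G^2$ and $\beta V^2$ are at most constant multiples of $\Delta$. So $f(z_k)-f^*\le\frac L2\|z_k\|^2$ and \eqref{eq:errorbound} give
\[
W_k\le L\|x_k\|^2+\Bigl(\frac{L\bar\eta^2}{\gamma^2}+K\bar\eta\Bigr)\beta V^2\le C(1+\Delta)
\]
for some $C\ge\bar\eta$ that depends only on $L,\theta_1,\theta_2,R,\rho,\beta,\bar\eta$. Therefore
\[
\E_kW_{k+1}\le\Bigl(1-\frac{h_k}C\Bigr)W_k+h_k\bigl(1+K\gamma^2\sigma^2\bigr).
\]
Since $W_1=f(x_1)-f^*\le\frac L2\|x_1\|^2$, induction gives $\E W_k\le\max\{\frac L2\|x_1\|^2,\ C(1+K\gamma^2\sigma^2)\}$ for all $k$.
\end{proof}

\end{document}
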